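# A First-Moment Proof of Robust Recovery for Planted r-Colorable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Louis, Paul and Raghavendra (2025) extended the recovery of planted cliques at the $\sqrt n$ scale to planted $r$-colorable graphs. In their model,

- a hidden set $S$ of $k$ vertices induces an arbitrary $r$-colorable graph;
- the other vertices carry a random graph of density $p$, to which an adversary may add edges;
- the adversary chooses all edges leaving $S$.

They prove that a semidefinite program finds most of $S$ once $k\ge cr\sqrt{n/p}$. Their analysis quotes a bound on the Lovász theta function of a random graph, which in turn rests on the trace method for sparse random matrices.

We give a short proof of their theorem from first principles, with the same algorithm and the same constants. The random matrix theory is replaced by Markov's inequality applied to one Gaussian integral. The proof needs no restriction on $p$ and gives failure probability $e^{-\Omega(n)}$.

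**Keywords:** Planted Graphs, Semirandom Models, SDP Relaxations, Lovász Theta Function, First Moment Method

## 1. Introduction

In the *planted clique/independent set* problem, a set of $k$ vertices is hidden in a random graph and has to be found. For $k=\Omega_p(\sqrt n)$, Alon et al. (1998) find it with a spectral algorithm. Feige and Krauthgamer (2000) find it with a semidefinite program (SDP) that also withstands a monotone adversary.

The work of Louis et al. (2025) allows any $r$-colorable graph to be planted, and gives the adversary full control of the edges leaving it. Their analysis has two parts. The first is an elementary deterministic reduction to the Lovász theta function $\vartheta$ of the graph outside the planted set. The second is the estimate

$$\vartheta(G(n,p))\le 3\sqrt{n/p}\quad\text{with high probability, for }(\ln n)^7/n\le p\le 1/2, \tag{1}$$

which they quote from Juhász (1982) and Coja-Oghlan (2005). All of the probabilistic difficulty lies in (1). Behind it is an eigenvalue bound for sparse random matrices, obtained by encoding and counting closed walks of growing length (Füredi and Komlós (1981); Vu (2007)).

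By contrast, a first moment is enough to show that a random graph has no large independent set. This suggests a question: *Is a first moment also enough to rule out large SDP solutions, with no loss in $n$, in $p$, or in the constant of (1)?*

In this work we show that it is. Orthogonal vectors give independent Gaussians, and an odd function of the product of two independent centered Gaussians has mean zero. This observation leads to a three-step proof of (1), and so to a self-contained proof of the recovery theorem.

### 1.1. Models and Notation

**Definition 1 (Semirandom Model, Louis et al. (2025))** *For parameters $n,k,r,p$, a graph $G=(V,E)$ on $n$ vertices is built in four steps.*

1. *Fix a set $S\subseteq V$ of size $k$, and write $W=V\setminus S$.*
2. *Place any $r$-colorable graph on $S$. Call its color classes $S_1,\dots,S_r$.*
3. *Place a random graph $H\sim G(n-k,p)$ on $W$.*
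4. *An adversary who sees $H$ adds any edges between $S$ and $W$, and any edges inside $W$.*

Their *random planted model* is the special case in which the adversary adds each edge between $S$ and $W$ independently with probability $p$ and does nothing else.

**Notation.** An *orthogonal representation* of a graph assigns a vector $\mathbf v_i$, of any length, to each vertex $i$ so that adjacent vertices receive orthogonal vectors. We write $\mathcal N(0,C)$ for the centered Gaussian distribution with covariance $C$.

### 1.2. Our Results

**Benchmarks.** Our target is Theorem 9 and Corollary 10 of Louis et al. (2025), including the sparse regime, both kinds of adversarial edges, and the explicit threshold $k\ge(3r/\varepsilon^2)\sqrt{n/p}$. The only result we quote is that SDPs can be solved in polynomial time.

**Recovering Planted $r$-Colorable Graphs.** We prove the following.

**Theorem 2 (Informal Version of Theorem 5)** *Let $0<p\le1$ and $\delta>0$, and let $G$ follow Definition 1 with $k\ge(6r/\delta)\sqrt{n/p}$. With probability $1-e^{-\Omega(n)}$, a polynomial-time algorithm returns a set $T$ with*

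- $|T\cap S|\ge(1-\delta)k$, *and*
- $|T|\le(1+\delta)k$.

**Remark 3** *The algorithm and the deterministic reduction are due to Louis et al. (2025), and we only condense them. Our contribution is the proof of Lemma 4, which replaces the quoted estimate (1) and everything on which it depends.*

The two proofs compare as follows.

| | **Louis et al. (2025)** | **This work** |
|---|---|---|
| Probabilistic step | quoted estimate (1) | Lemma 4, proved in full |
| Tools behind that step | dual certificate for $\vartheta$, trace method | Jensen's and Markov's inequalities |
| Range of $p$ | $(\ln n)^7/n\le p\le1/2$ | $0<p\le1$ |
| Stated failure probability | $1/\mathsf{poly}(n)$ | $e^{-n/36+\sqrt n/2}$ |

## 2. Overview and Discussion

Section 2.1 describes the argument and proves the key lemma in full. Sections 2.2 and 2.3 discuss earlier work. Appendix A contains the formal theorem and the few remaining lines of its proof.

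### 2.1. Proof Overview

**SDP Relaxation.** We use the following program.

> **$r$-COL SDP**
>
> $$\begin{aligned}
> \max\quad&\sum_{i\in V}\|\mathbf v_i\|^2\\
> \text{subject to}\quad&\langle\mathbf v_i,\mathbf v_j\rangle=0&&\forall\{i,j\}\in E\\
> &\langle\mathbf v_i,\mathbf u\rangle=\|\mathbf v_i\|^2\le1&&\forall i\in V\\
> &\|\mathbf u\|^2=r
> \end{aligned}$$

Louis et al. (2025) write $\mathbf u$ as a sum of $r$ orthonormal vectors. In dimension at least $r$, every vector of squared length $r$ is such a sum, so the two programs are equivalent.

**SDP Analysis.** The planted coloring gives a solution of value $k$, and no vertex contributes more than $1$. So if $W$ contributes little to an optimal solution, most vertices of $S$ contribute nearly $1$, and thresholding finds them. By Cauchy–Schwarz, a large contribution from $W$ would force the vectors on $W$ to have a long sum. The next lemma rules this out.

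**Lemma 4** *Let $H\sim G(N,p)$ and $s>0$. With probability at least $1-2^{N/2}e^{-ps^2/24}$, every orthogonal representation of $H$ satisfies*

$$\Big\|\sum_i\mathbf v_i\Big\|^2\le(1+s)\sum_i\|\mathbf v_i\|^2. \tag{2}$$

In the language of Lovász (1979), the conclusion is $\vartheta(H)\le1+s$. Taking $s=3\sqrt{N/p}-1$ gives (1), because $9/24>(\ln2)/2$.

In the proof, a quantity $Z(H)$ plays the role of the number of large independent sets. Its mean is at most $1$, but a single violation of (2) makes it exponentially large.

**Proof** Put $\tau=s/6$, and let $\gamma$ be the density of $\mathcal N\big(0,\frac{2\tau}{N}I\big)$ on $\mathbb R^N$. Define

$$F_H(y)=p\sum_{i<j}\Big(y_iy_j-\frac{y_i^2y_j^2}{2}\Big)-\sum_{\{i,j\}\in E(H)}\operatorname{arcsinh}(y_iy_j),\qquad Z(H)=\int e^{F_H(y)}\gamma(y)\,dy .$$

*Step 1: $Z$ has mean at most $1$.* For real $z$ we have $e^{-\operatorname{arcsinh}z}=\sqrt{1+z^2}-z\le1-z+z^2/2$, and therefore

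$$1-p+p\,e^{-\operatorname{arcsinh}z}\le1-p(z-z^2/2)\le e^{-p(z-z^2/2)}.$$

Fix $y$, set $z=y_iy_j$, and multiply over all pairs $i<j$. As the edges of $H$ are independent, this gives $\mathbb E_H\,e^{F_H(y)}\le1$. Hence $\mathbb E_H\,Z(H)\le1$.

*Step 2: a violation makes $F_H$ large on average.* Fix a graph $H$ with an orthogonal representation violating (2). Rescale the vectors so that their Gram matrix $X$ has trace $\tau$. The violation then says that $\sum_{i\ne j}X_{ij}>s\tau$. Draw

$$y\sim\mathcal N(0,C),\qquad\text{where }C=X+\tfrac{\tau}{N}I\text{ has trace }2\tau .$$

If $\{i,j\}$ is an edge, then $C_{ij}=0$, so $y_i$ and $y_j$ are independent centered Gaussians. Their product is symmetric about $0$, and so $\mathbb E_y\operatorname{arcsinh}(y_iy_j)=0$.

For all $i\ne j$ we have $\mathbb E_y\,y_iy_j=X_{ij}$. The Gaussian fourth-moment formula and $X_{ij}^2\le X_{ii}X_{jj}$ give

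$$\sum_{i\ne j}\mathbb E_y\,y_i^2y_j^2=\sum_{i\ne j}\big(C_{ii}C_{jj}+2X_{ij}^2\big)\le(\operatorname{tr}C)^2+2(\operatorname{tr}X)^2=6\tau^2 .$$

Consequently $\mathbb E_y\,F_H(y)\ge\frac p2(s\tau-3\tau^2)=ps^2/24$.

*Step 3: a violation makes $Z$ large.* Let $\rho$ be the density of $y$. Then

$$\ln\frac{\gamma(y)}{\rho(y)}=\frac12\ln\frac{\det C}{(2\tau/N)^N}+\frac12\,y^TC^{-1}y-\frac{N}{4\tau}\|y\|^2 .$$

The first term is at least $-\frac N2\ln2$, since $C\succeq\frac\tau NI$. The other two have means $N/2$ and $-N/2$, which cancel. By Jensen's inequality,

$$Z(H)=\mathbb E_y\exp\Big(F_H(y)+\ln\frac{\gamma(y)}{\rho(y)}\Big)\ge2^{-N/2}e^{ps^2/24}.$$

By Step 1 and Markov's inequality, a random $H$ has $Z(H)$ this large with probability at most $2^{N/2}e^{-ps^2/24}$. ∎

**Robustness.** Whatever edges the adversary adds, the SDP vectors on $W$ remain an orthogonal representation of $H$. The adversary therefore needs no separate argument.

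### 2.2. Comparison to closely related works

**Spectral Approaches.** The earlier proofs of (1) that we know of all bound an eigenvalue. If $A$ is the adjacency matrix of $H$, then $\vartheta(H)\le1+\|A-\mathbb EA\|/p$, and the trace method bounds this norm by $(2+o(1))\sqrt{np}$ in the range of (1). The usual shortcuts do not give the theorem. A plain net argument with Hoeffding's inequality loses a factor $1/\sqrt p$, and the matrix Bernstein inequality loses a factor $\sqrt{\log n}$.

When $np$ is constant, the norm bound itself fails because of vertices of high degree. Coja-Oghlan (2005) obtains $\vartheta=O(\sqrt{n/p})$ in very sparse graphs by removing those vertices, proving a further spectral estimate, and applying Talagrand's inequality. Lemma 4 treats all densities at once. Its leading constant, $\sqrt{12\ln2}\approx2.88$, is weaker than the spectral constant $2$, but is below the $3$ that the theorem requires.

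**PAC-Bayesian Arguments.** The tools in Lemma 4 come from statistics. Step 3 is the change of measure known as the Donsker–Varadhan or PAC-Bayesian inequality. It has been applied to random matrices and tensors by Oliveira (2016), Zhivotovskiy (2024) and Aden-Ali (2025). Replacing $z$ by a function $\psi(z)$ with $e^{-\psi(z)}\le1-z+z^2/2$ is the soft truncation of Catoni (2012). Catoni and Giulini (2017) combine the two ideas with Gaussian perturbations to estimate matrices in operator norm, and theirs is the closest technique to ours.

Such a truncation normally introduces an error that must be estimated. We take the covariance of the Gaussian from the SDP solution, as in the rounding of Goemans and Williamson (1995). The edge constraints then make each truncated term vanish exactly in expectation. We have not seen this cancellation used to bound the theta function before.

### 2.3. Other related works

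**Semirandom Hypergraphs.** Kothari et al. (2026) extend the recovery theorem to planted $r$-colorable hypergraphs. They follow the rounding analysis of Louis et al. (2025), and their Sum-of-Squares certificates again rely on norm bounds for random matrices.

**Sharp Bounds on the Theta Function.** Potechin and Xu (2026) prove that $\vartheta(G(n,1/2))=(1+o(1))\sqrt n$ with high probability, using an iterative construction from graph matrices and the trace method. This improves the constant at $p=1/2$, by a much longer argument.

## Appendix A. Recovering Planted r-Colorable Subgraphs

We analyze the algorithm of Louis et al. (2025), allowing the SDP to be solved either exactly or approximately.

> **SDP Recovery Algorithm.** Given $G$, $r$ and $\varepsilon\in(0,1)$:
>
> 1. Find a feasible solution of $r$-COL SDP whose value is within $1$ of the optimum.
> 2. Return $T=\{i\in V:\|\mathbf v_i\|^2\ge1-\varepsilon\}$.

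**Theorem 5 (Formal Version of Theorem 2)** *Let $G$ follow Definition 1 with $0<p\le1$, and put $\Delta=3r\sqrt{n/p}$. With probability at least $1-e^{-n/36+\sqrt n/2}$ over $H$, for every choice of the adversary and every $\varepsilon\in(0,1)$, the output satisfies*

$$|S\setminus T|\le\frac{\Delta}{\varepsilon}\qquad\text{and}\qquad|T\setminus S|\le\frac{\Delta}{1-\varepsilon}. \tag{3}$$

*In particular, if $k\ge\frac{3r}{\varepsilon^2}\sqrt{\frac np}$, then*

- $|T\cap S|\ge(1-\varepsilon)k$, *and*
- $|T|\le\big(1+\frac{\varepsilon^2}{1-\varepsilon}\big)k$.

The last assertion contains Theorem 9 and Corollary 10 of Louis et al. (2025). Taking $\varepsilon=1/2$ in (3) gives Theorem 2.

**Remark 6 (Running time)** *Given a convex body with a polynomial-time separation oracle and known inner and outer balls, the ellipsoid method finds a feasible point optimizing a linear function to within any fixed additive error in polynomial time (Grötschel et al. (1988)). This applies to $r$-COL SDP, written in the free entries of its Gram matrix. These entries lie in $[-1,1]$, and the feasible region contains a ball of radius $1/\mathsf{poly}(n)$ around the solution in which the $\mathbf v_i$ are pairwise orthogonal with $\|\mathbf v_i\|^2=1/(2n)$.*

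**Proof** [Proof of Theorem 5] Apply Lemma 4 to $H$, with $N=n-k\le n$ and $s=3\sqrt{n/p}-2>0$. (If $W$ is empty, (2) holds trivially.) Since $ps^2\ge9n-12\sqrt n$ and $\frac38-\frac{\ln2}2>\frac1{36}$, the lemma fails with probability at most $e^{-n/36+\sqrt n/2}$. Assume that its conclusion holds.

Write $x_i=\|\mathbf v_i\|^2\in[0,1]$ for the computed solution, and let $m=\sum_{i\in W}x_i$. Every edge of $H$ is an edge of $G$, so (2) applies to $\{\mathbf v_i\}_{i\in W}$. Together with Cauchy–Schwarz, it gives

$$m^2=\Big\langle\mathbf u,\sum_{i\in W}\mathbf v_i\Big\rangle^2\le r\,\Big\|\sum_{i\in W}\mathbf v_i\Big\|^2\le r(1+s)\,m .$$

Thus $m\le r(1+s)=\Delta-r\le\Delta-1$.

The optimum of the SDP is at least $k$. Indeed, for orthonormal $\mathbf e_1,\dots,\mathbf e_r$, we may take $\mathbf u=\sum_l\mathbf e_l$, assign $\mathbf e_l$ to the vertices of $S_l$, and assign $\mathbf 0$ to those of $W$. Hence $\sum_{i\in S}x_i+m\ge k-1$, which gives

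$$\sum_{i\in S}(1-x_i)\le m+1\le\Delta .$$

Each vertex of $S\setminus T$ contributes more than $\varepsilon$ to this sum of nonnegative terms. Each vertex of $T\setminus S$ contributes at least $1-\varepsilon$ to $m$. This proves (3). The final assertion follows because its hypothesis is exactly $\Delta\le\varepsilon^2k$. ∎
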